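# The limit law of kernel hazard estimators when only the observed durations are weakly dependent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Nadaraya–Watson-type and $k$-nearest neighbors hazard estimators of Loudy, Pambo Bello, Bouka and Nkiet for right-censored spatio-temporal data. The lifetime and censoring fields are independent, and weak dependence is assumed only of their observed minimum. We prove that both estimators are asymptotically normal, but that their variance need not be the classical one. Its ratio to the independent-sample variance lies asymptotically between $G(x)$ and $1+(1-F(x))\mu(x)/\lambda(x)$. Here $F,G$ are the lifetime and censoring distribution functions and $\lambda,\mu$ are their hazards. Both bounds are sharp: every intermediate value occurs in a stationary model with the prescribed marginals whose observed durations mix faster than exponentially. We deduce the smallest variance correction that makes Wald intervals valid in all these models.

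## 1 Introduction

A kernel estimator computed from short-range dependent data usually has the same limit law as under independence. This principle is known as whitening by windowing [8]. For censored hazard estimation, the independent case is treated in [15, 16]. Asymptotic normality and rates for strongly mixing lifetimes are studied in [3, 11], associated data in [6], and random fields in [10]. These works put their dependence conditions on the lifetimes, which are latent under censoring.

Loudy, Pambo Bello, Bouka and Nkiet [12] give convergence rates for two hazard estimators on a space–time lattice. Their quantitative dependence hypotheses, H1 and H6, concern only the observed durations $X=\min(T,C)$. This is attractive, since $X$ can be inspected. The estimators, however, also use the censoring indicators, which these hypotheses do not mention. We therefore ask: *what does weak dependence of the durations alone imply about the law of the estimators?*

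It implies asymptotic normality, although we assume no mixing of the indicators or of the latent fields. It does not imply whitening. Clustering of lifetimes can cancel repulsion of censoring times so accurately that the durations mix super-exponentially, while the variance of the estimators changes by a constant factor. We determine the range of this factor. To our knowledge, both conclusions are new.

The proof of normality uses Cramér's decomposition theorem [4], and transfers to the latent fields a cumulant inequality of Lukkarinen, Marcozzi and Nota [13]. The extremal models use the duality between determinantal and permanental processes [9], in the manner of the boson–fermion cancellation of [14]. One step in their analysis adapts the area theorem of coding theory [1].

Section 2 recalls the estimators, and Section 3 states the assumptions and results. Section 4 applies them to confidence intervals. Section 5 concludes, and Section 6 contains the proofs.

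## 2 Estimation of the marginal hazard function

Space–time sites are points $i\in\mathbb Z^D$, where $D=d+1\ge2$, and distances are in the supremum norm. Let $T=(T_i)$ and $C=(C_i)$ be mutually independent, strictly stationary, positive fields. We observe
$$X_i=\min(T_i,C_i),\qquad \delta_i=\mathbf 1\{T_i\le C_i\}$$
on a box $\Lambda$ with $N$ sites and shortest side $L$.

The variables $T_i,C_i,X_i$ have distribution functions $F,G,H$ and densities $f,g,\varphi$. Put $\bar F=1-F$, and define $\bar G$ and $\bar H=\bar F\bar G$ likewise. The hazards are $\lambda=f/\bar F$ and $\mu=g/\bar G$, so $\varphi=(\lambda+\mu)\bar H$. We fix $x>0$. Outside integrals, these functions are evaluated at $x$ when no argument is shown.

Let $K_h(t)=K((x-t)/h)$ and $\|K\|^2=\int K^2$, and let $H_N$ be the empirical distribution function of the $X_i$. The first estimator of [12] is
$$\tilde\lambda_h=\frac{\tilde f_h}{1-\tilde H_h},\qquad \tilde f_h=\frac1{Nh}\sum_{i\in\Lambda}\delta_iK_h(X_i),\qquad \tilde H_h=\frac1h\int K_h(y)H_N(y)\,dy .$$
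The second is $\tilde\lambda_{\hat h}$, where $\hat h$ is the distance from $x$ to its $k_N$-th nearest $X_i$. Define
$$\lambda_h=\frac{\mathbb E\tilde f_h}{1-\mathbb E\tilde H_h},\qquad v_N=\frac{Nh\operatorname{Var}\tilde f_h}{\bar H\,\|K\|^2}.$$
For independent observations, $v_N\to\lambda$.

## 3 Assumptions and Results

### 3.1 Weak dependence

Let $\alpha_k(r)$ be the supremum of
$$\Big|\operatorname{Cov}\Big(\prod_{i\in A}\mathbf 1\{X_i>y_i\},\ \prod_{i\in B}\mathbf 1\{X_i>y_i\}\Big)\Big|$$
over all thresholds and all sets with $|A|+|B|\le k$ that are separated by a gap of at least $r$ along some coordinate axis.

Following [5], let
$$\tau(r)=\sup\ |B|^{-1}\,\mathbb E\,\mathcal W_1\big(\mathcal L(X_B\mid X_A),\mathcal L(X_B)\big).$$
Here $\mathcal W_1$ is the Wasserstein distance for the $\ell^1$ norm, and the supremum is over finite sets at distance at least $r$. Finally, $\beta(A,B)$ is the total variation distance between $\mathcal L(X_A,X_B)$ and $\mathcal L(X_A)\otimes\mathcal L(X_B)$.

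### 3.2 Assumptions

**A1.** For each $k$, $\alpha_k(r)$ decays faster than every power of $r$.

**A2.** $K$ is a symmetric Lipschitz probability density supported in $[-1,1]$.

**A3.** The density $\varphi(\cdot)$ is bounded and $\varphi(x)>0$. Near $x$, the function $f\bar G$ is $C^2$ and $\varphi(\cdot)$ is $C^1$.

**A4.** The pairs $(X_i,X_j)$, $i\ne j$, have uniformly bounded densities.

**A5.** For some $x^+>x$, $\mathbb P(X_i>x^+\text{ for all }i\in B)>0$ for every finite $B$.

**Remark 1.**

- A2–A4 correspond to H2, H3 and H6 of [12]. Taylor's formula gives $\lambda_h=\lambda+O(h^2)$.
- Replacing indicators by ramps of width $\sqrt{\tau(r)}$ gives $\alpha_k(r)=O(k\sqrt{\tau(r)})$. Thus H1 of [12] implies A1, provided its spatial coefficient covers sets that occupy the same periods, as the blocking argument there requires. Theorem 3.1 uses only $k=2$, where this proviso is unnecessary.
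- A5 strengthens H7 of [12] to several sites: any finite group of subjects can be at risk together.

### 3.3 Results

Put
$$v_-=\lambda G,\qquad v_+=\lambda+\bar F\mu .$$
The first theorem bounds the variance.

**Theorem 3.1.** *Under A1–A5, as $h\to0$,*
$$v_-\le\liminf v_N\le\limsup v_N\le v_+ .$$

The next two give the limit laws.

**Theorem 3.2.** *Assume A1–A5 and $v_->0$. If $h\to0$ and $Nh^4\to\infty$, then*
$$\sqrt{\frac{Nh\bar H}{v_N\|K\|^2}}\ \big(\tilde\lambda_h-\lambda_h\big)\ \Rightarrow\ \mathcal N(0,1).$$

**Theorem 3.3.** *Under the same conditions with $h=k_N/(2N\varphi)$, the same limit holds with $\tilde\lambda_{\hat h}-\lambda_{\hat h}$ in place of $\tilde\lambda_h-\lambda_h$.*

The last theorem shows that the interval cannot be shortened.

**Theorem 3.4.** *Let $F,G$ satisfy A3, with $f(x)g(x)>0$ and $\mathbb EX_0^2<\infty$. For every $v\in(v_-,v_+)$ there are independent stationary fields $T,C$ with these marginals such that:*

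1. *A1, A4 and A5 hold.*
2. *For some $c>0$ and all finite $A,B$ at distance at least $r$,*
$$\beta(A,B)=O\big(|B|e^{-cr^{8/7}}\big),\qquad \tau(r)=O\big(e^{-cr^{8/7}}\big).$$
3. *For every kernel satisfying A2, $v_N\to v$ whenever $h\to0$ and $L^Dh^4\to\infty$.*

*If $F$ and $G$ have finite means, the $\tau$-coefficients of $T$ and of $C$ also tend to zero.*

**Remark 2.** These models satisfy the exponential bound in H1 of [12] for all values of its rate parameters. For boxes with comparable sides, the bandwidth conditions allow $N^{-1/5}$, $(\log N/N)^{1/5}$ and undersmoothing.

**Remark 3.** The effect requires dependence in both latent fields. If either one satisfies A1 and A4 itself, Lemma 6.2 gives $v_N\to\lambda$. In particular, the effect cannot occur with i.i.d. censoring times.

## 4 Application to confidence intervals

Suppose that $Nh^4\to\infty$ and $Nh^5\to0$, and consider the interval
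$$\tilde\lambda_h\pm z_{1-\alpha/2}\sqrt{\frac{\hat v\,\|K\|^2}{Nh(1-\tilde H_h)}} .$$
The classical choice is $\hat v=\tilde\lambda_h$. Take instead $\hat v=\tilde\lambda_h+(1-\hat F(x))\tilde\mu_h$. Here $\tilde\mu_h$ is computed with $1-\delta_i$ in place of $\delta_i$, and $\hat F$ is the Kaplan–Meier estimator. The latter is consistent by Lemma 6.1 and continuity of the product-limit map [7], so $\hat v\to v_+$ in probability.

By Theorems 3.1 and 3.2, this interval has asymptotic coverage at least $1-\alpha$. By Theorem 3.4, replacing $v_+$ by any smaller value causes undercoverage in some model with the same marginals.

As an illustration, take the log-logistic model $M_2$ of [12] with 60% censoring, for which $\lambda(x)=2x/(1+x^2)$ and $\mu=0.926$. The formulas above give the following values.

| $x$ | $v_-/\lambda$ | $v_+/\lambda$ | Infimum of limiting coverage of the classical 95% interval |
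|---|---|---|---|
| 0.1 | 0.09 | 5.63 | 59% |
| 0.5 | 0.37 | 1.93 | 84% |
| 1.0 | 0.60 | 1.46 | 89% |

## 5 Conclusion

Weak dependence of the observed durations determines the rate of both estimators and the Gaussian form of their limit. It determines the variance only up to the interval $[v_-,v_+]$, so it does not justify classical standard errors.

We have not settled whether the endpoints themselves are attained, or whether $Nh^4\to\infty$ can be relaxed to $Nh\to\infty$. We also do not know whether $v_N\to\lambda$ when the durations are exactly independent.

## 6 Proofs

The symbol $\lesssim$ hides constants, and $c>0$ may change from line to line. We write $Y^\circ=Y-\mathbb EY$, and $\kappa$ denotes joint cumulants. By A3 and A5, the densities $f,g$ are bounded on $[0,x^+]$ and continuous near $x$.

### 6.1 Technical Lemmas

Lemmas 6.1–6.4 assume A1–A5 and $h\to0$.

Call $\psi$ *admissible* if $\psi(t)=\int\mathbf 1\{t>y\}\,\nu(dy)$ for a signed measure $\nu$ on $[0,x^+]$, and let $\|\psi\|_V$ be the total variation of $\nu$. Call $\psi$ *local* if it vanishes outside $[x-2h,x+2h]$. For a family $Y=(Y_i)$, put
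$$[Y]^2=\sup\Big\{\operatorname{Var}\sum c_iY_i:\ \sum c_i^2\le1\Big\}.$$
By duality, for every square-integrable $\Theta$,
$$\sum_i\operatorname{Cov}(Y_i,\Theta)^2\le[Y]^2\operatorname{Var}\Theta. \tag{1}$$

**Lemma 6.1.** *Let the $\psi_i$ be admissible with $\|\psi_i\|_V\lesssim1$, and let $Y$ be one of the families $\psi_i(X_i)$, $\psi_i(T_i)$, $\psi_i(C_i)$. Then $[Y]\lesssim1$. If the $\psi_i$ are also local and bounded by $\varepsilon\lesssim1$, then $[Y]^2\lesssim h\varepsilon^{3/2}$. Both bounds hold for $\delta_i\psi_i(X_i)$ if the $\psi_i$ vanish beyond $x^+$.*

*Proof.* For $\psi_i(X_i)$, the covariance at distance $r\ge1$ is $\lesssim\alpha_2(r)$. In the local case the variances are $\lesssim h\varepsilon^2$, and by A4 the covariance is
$$\lesssim\min\{\varepsilon^2h^2,\alpha_2(r)\}\le(\varepsilon h)^{3/2}\alpha_2(r)^{1/4}. \tag{2}$$
Summing along a row of the covariance matrix gives both bounds.

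For $T$, put $\psi^\sharp(t)=\int\mathbf 1\{t>y\}\bar G(y)^{-1}\nu(dy)$. Independence of the two fields gives
$$\psi(T_i)=\mathbb E[\psi^\sharp(X_i)\mid T]. \tag{3}$$
Hence $[\psi_i(T_i)]\le[\psi_i^\sharp(X_i)]$ by Jensen's inequality. For local $\psi$, integration by parts gives
$$\psi^\sharp(t)=\psi(t)/\bar G(t)-\int_0^t\psi g/\bar G^2 .$$
The first term is local and $\lesssim\varepsilon$, and the second has $V$-norm $\lesssim\varepsilon h$. This proves the bounds for $T$, and those for $C$ follow by symmetry.

Finally, condition on $C$. Then $\delta_i\psi_i(X_i)=\psi_i(T_i)\mathbf 1\{T_i\le C_i\}$ is a function of $T_i$ of the same type as $\psi_i$. Its conditional mean $\int_0^{C_i}\psi_if$ is an admissible function of $C_i$ with norm $\int|\psi_i|f$. Apply the conditional variance formula. ∎

Let $a_i=\mathbf 1\{T_i>x\}$ and $b_i=\mathbf 1\{C_i>x\}$. With $\Sigma(Y)=(Nh)^{-1/2}\sum_{i\in\Lambda}Y_i^\circ$, define
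$$Z=\Sigma(K_h(X)),\quad Z_1=\Sigma(\delta K_h(X)),\quad \xi=\Sigma(K_h(T)),\quad \eta=\Sigma(K_h(C)),$$
$$\zeta_1=\Sigma(K_h(T)^\circ\, b^\circ),\qquad \zeta_0=\Sigma(a^\circ K_h(C)^\circ).$$

**Lemma 6.2.** *Up to terms tending to zero in $L^2$,*
$$Z_1=\bar G\xi+\zeta_1,\qquad Z-Z_1=\bar F\eta+\zeta_0. \tag{4}$$
*The variables $\xi,\eta,\zeta_1,\zeta_0$ are bounded in $L^2$ and asymptotically uncorrelated. Moreover,*
$$\mathbb EZ^2\to\varphi\|K\|^2,\qquad \mathbb E\zeta_1^2\to fG\bar G\|K\|^2,\qquad \mathbb E\zeta_0^2\to gF\bar F\|K\|^2 .$$

*Proof.* Write $\delta_iK_h(X_i)=K_h(T_i)b_i+R_i$. Given $T$, the remainder $R_i$ is almost surely $K_h(T_i)$ times a local admissible function of $C_i$. By Lemma 6.1,
$$\mathbb E\operatorname{Var}\Big(\sum R_i\,\Big|\,T\Big)\lesssim h\sum\mathbb EK_h(T_i)^2\lesssim Nh^2 .$$
The conditional mean $K_h(T_i)(\bar G(T_i)-\bar G(x))$ has $V$-norm $\lesssim h$. So $\operatorname{Var}\sum R_i\lesssim Nh^2$. The term $\mathbb EK_h(T_0)\sum b_i^\circ$ also has variance $\lesssim Nh^2$. This gives the first part of (4), and the second is symmetric.

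The limit of $\mathbb EZ^2$ follows from (2). Next,
$$\mathbb E\zeta_1^2=\frac1{Nh}\sum_{i,j\in\Lambda}\operatorname{Cov}(K_h(T_i),K_h(T_j))\operatorname{Cov}(b_i,b_j),$$
and the diagonal has the stated limit. For a fixed lag $r\ne0$ and $J=[x-h,x+h]$,
$$\mathbb P(T_0,T_r\in J)\,\mathbb P(C_0,C_r>x^+)\le\mathbb P(X_0,X_r\in J)\lesssim h^2 .$$
By A5, each fixed lag therefore contributes $o(1)$. By (1) and Cauchy–Schwarz, the lags $|r|>M$ contribute $\lesssim(\sum_{|r|>M}\operatorname{Cov}(b_0,b_r)^2)^{1/2}$. This is the tail of a convergent series, again by (1). The variance of $\zeta_0$ is treated in the same way.

All pairs except $(\zeta_1,\zeta_0)$ are exactly uncorrelated. For this pair,
$$\mathbb E\zeta_1\zeta_0=\frac1{Nh}\sum_{i,j\in\Lambda}\operatorname{Cov}(K_h(T_i),a_j)\operatorname{Cov}(b_i,K_h(C_j)).$$
By (1), it suffices to prove $\sum_r\operatorname{Cov}(K_h(T_r),a_0)^2=o(h)$. Since $\|K_h^\sharp-K_h/\bar G(x)\|_V\lesssim h$, identity (3) allows us to replace $T_r$ by $X_r$.

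Take any $h_n\to0$ and unit vectors $c^n\in\ell^2$, and put $Y_n=h_n^{-1/2}\sum_rc_r^nK_{h_n}(X_r)^\circ$. This sequence is bounded in $L^2$. As in (2), for fixed $m$,
$$|\mathbb EY_nY_m|\lesssim(h_nh_m)^{-1/2}\big(h_n+(h_nh_m)^{3/4}\big)\to0 .$$
Thus $Y_n\to0$ weakly, and $\mathbb EY_na_0\to0$. As the $c^n$ were arbitrary, the claim follows. ∎

**Lemma 6.3.** *For each $k$, uniformly in $y_1,\dots,y_k\in[0,x^+]$ and $\Theta\in L^2$,*
$$\sum_{i_1,\dots,i_k}\big|\kappa\big(\mathbf 1\{T_{i_1}>y_1\},\dots,\mathbf 1\{T_{i_k}>y_k\},\Theta\big)\big|^2\lesssim\mathbb E|\Theta|^2 .$$
*The same holds for $C$.*

*Proof.* A $k$-tuple of diameter $\Delta$ splits along some axis into two groups with gap at least $\Delta/k$. A joint cumulant of two independent groups vanishes. Hence A1 gives
$$\sup_{y}\sum_{i_2,\dots,i_k}\big|\kappa(\mathbf 1\{X_{i_1}>y_1\},\dots,\mathbf 1\{X_{i_k}>y_k\})\big|<\infty. \tag{5}$$
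The same splitting and induction on $k$ give
$$\inf_{|B|\le k}\mathbb P(X_i>x^+,\ i\in B)>0, \tag{6}$$
since A5 handles the finitely many shapes of bounded diameter.

Theorem 4.1 of [13] states the following. If the cumulants of a field $\phi$ are summable as in (5) up to order $2k$, then $\sum|\kappa(\phi_{j_1},\dots,\phi_{j_k},\Theta)|^2\lesssim\operatorname{Var}\Theta$, with a constant depending only on $k$ and those sums. So the lemma holds for $X$.

We transfer it to $T$ and $C$ together by induction on $k$. For $T$, we may assume that $\Theta$ is centered and $\sigma(T)$-measurable. Fix the sites and write $[k]=\{1,\dots,k\}$. For $J\subset[k]$, let $m_J^T$ and $\kappa^T_J$ be the joint moment and cumulant of $(\mathbf 1\{T_{i_l}>y_l\})_{l\in J}$. Let $\omega_J^T$ be the joint cumulant of these indicators with $\Theta$. Use the same notation for $C$ and $X$.

By independence, $m_J^X=m_J^Tm_J^C$. Expanding $\mathbb E[\Theta\prod_{l\in J}\mathbf 1\{X_{i_l}>y_l\}]$ in two ways gives
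$$m_J^C\sum_{I\subset J}\omega_I^Tm_{J\setminus I}^T=\sum_{I\subset J}\omega_I^Xm_{J\setminus I}^Tm_{J\setminus I}^C .$$
Let $\check m_J=\sum_\pi\prod_{B\in\pi}(-\kappa_B^T)$, the sum being over partitions of $J$. Then $\sum_{I\subset J}\check m_Im^T_{J\setminus I}=\mathbf 1\{J=\emptyset\}$. Inverting,
$$\omega_{[k]}^T=\sum_{I\neq\emptyset}Q_I\,\omega_I^X,\qquad Q_I=\sum_{I\subset J\subset[k]}\check m_{[k]\setminus J}\,m^T_{J\setminus I}\,\frac{m^C_{J\setminus I}}{m^C_J}.$$
It suffices to bound the sum of $Q_I^2$ over the sites $(i_l)_{l\notin I}$, uniformly in the other sites. By (6), we may replace $Q_I$ by $P_I=Q_I\prod_Jm_J^C$. This is a fixed polynomial in the $\kappa_B^T$ and $\kappa_B^C$.

Regard these cumulants as indeterminates. Take $\emptyset\ne V\subset[k]\setminus I$, and set to zero those for which $B$ meets both $V$ and its complement. Then $m^T$, $m^C$ and $\check m$ factorize, and the ratio in $Q_I$ does not depend on $J\cap V$. Summing over $J\cap V$ gives zero. Consequently, for each such $V$, every monomial of $P_I$ has a factor whose index set meets both $V$ and its complement.

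In a given monomial we can therefore choose factors with index sets $B_1,B_2,\dots$ such that each $B_j$ meets $I\cup B_1\cup\dots\cup B_{j-1}$ and enlarges it, until $[k]$ is covered. The other factors are bounded. By the induction hypothesis at order $|B_j|-1$, with an indicator as $\Theta$, the square of the $j$-th factor has a bounded sum over its new sites. Summing in reverse order finishes the proof. For $k=1$ no factor is needed. ∎

**Lemma 6.4.** *Let $Nh^4\to\infty$. Put $\zeta=s_1\zeta_1+s_0\zeta_0$ for fixed reals $s_1,s_0$, and $s^2=\lim\mathbb E\zeta^2$. Uniformly over complex variables $\Theta=\Theta(T)$ and $\Theta'=\Theta'(C)$ of modulus at most one,*
$$\mathbb E[e^{\mathrm i\zeta}\Theta\Theta']=e^{-s^2/2}\,\mathbb E\Theta\,\mathbb E\Theta'+o(1).$$

*Proof.* We have $\zeta=N^{-1/2}\langle u,u'\rangle$ for the independent vectors
$$u=(h^{-1/2}K_h(T_i)^\circ,\ a_i^\circ)_{i\in\Lambda},\qquad u'=(s_1b_i^\circ,\ s_0h^{-1/2}K_h(C_i)^\circ)_{i\in\Lambda}.$$
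By Lemma 6.1, their covariance matrices have bounded operator norm. So the second cumulant tensor of $u$ has Euclidean norm $\lesssim N^{1/2}$.

Integrate Lemma 6.3 over the thresholds. The tensor of joint cumulants of $\Theta$ with $j\ge1$ coordinates of $u$ then has norm $\lesssim h^{-j/2}=o(N^{j/4})$. Taking a coordinate of $u$ as the test variable, the cumulant tensor of $u$ of order $j\ge3$ has norm $\lesssim N^{1/2}h^{-(j-1)/2}=o(N^{j/4})$.

Let $\hat u,\hat u'$ be independent centered Gaussian vectors with the covariances of $u,u'$. The moment–cumulant formula now gives
$$\mathbb E[\Theta u^{\otimes k}]=\mathbb E\Theta\ \mathbb E\hat u^{\otimes k}+o(N^{k/4}),\qquad \|\mathbb E\hat u^{\otimes k}\|\lesssim N^{k/4},$$
and likewise for $u'$. Taking the inner product,
$$\mathbb E[\zeta^k\Theta\Theta']=\mathbb E\Theta\,\mathbb E\Theta'\ \mathbb E\big(N^{-1/2}\langle\hat u,\hat u'\rangle\big)^k+o(1).$$
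By singular value decomposition, $\langle\hat u,\hat u'\rangle$ is a sum of $2N$ independent products of two independent standard normals, with bounded coefficients. Its normalized moments therefore tend to those of $\mathcal N(0,s^2)$. Expand $e^{\mathrm i\zeta}$ with remainder at most $\zeta^{2k}/(2k)!$, pass to the limit, and let $k\to\infty$. ∎

The last lemma supplies the cancellation behind Theorem 3.4. Recall from [9] that a real symmetric kernel $0\le P\le1$ defines a determinantal random set $\mathcal X$, with
$$\mathbb E\prod_{i\in\mathcal X}(1+z_i)=\det(1+zP),\qquad z=\operatorname{diag}(z_i).$$

**Lemma 6.5.** *Let $0\le P\le1-\epsilon$ be such a kernel on a finite set $B$, with positive diagonal. Let $m_i$ count how many of $n$ independent copies of $\mathcal X$ contain $i$. Independently, let $W_i=\sum_{l\le n}|\Gamma_{l,i}|^2$, where the $\Gamma_l$ are independent circular complex Gaussian vectors with covariance $P$.*

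*Let $\Psi(w,m)$ be bounded, Lipschitz in $w$, and $C^1$ off the hyperplanes $w_i=w^*$. Put*
$$\mathcal D_i\Psi=\partial_{w_i}\Psi(w,m)+\Psi(w,m+e_i)-\Psi(w,m).$$
*If $|\mathcal D_i\Psi|\le2\cdot\mathbf 1\{w_i>w^*\}$ for all $i$, then, with a constant depending only on $\epsilon$,*
$$|\mathbb E\Psi(W,m)-\Psi(0,0)|\lesssim n|B|^2\max_i\mathbb P(W_i>w^*)^{1/2}.$$

*Proof.* First take $\Psi=\prod_ie^{y_iw_i}(1+z_i)^{m_i}$, with $y$ imaginary and $z$ small. If $m^s$ denotes the counts for the kernel $sP$, then
$$\mathbb E\Psi(sW,m^s)=\left(\frac{\det(1+szP)}{\det(1-sPy)}\right)^n .$$
We have the identity
$$(1+szP)^{-1}z+y(1-sPy)^{-1}=(1+szP)^{-1}(y+z)(1-sPy)^{-1}.$$
The logarithmic derivative in $s$ is therefore
$$n\sum_{i,j}(y_i+z_i)\,[(1-sPy)^{-1}P]_{ij}\,[(1+szP)^{-1}]_{ji}.$$

We interpret the three factors. First, $(y_i+z_i)\Psi=\mathcal D_i\Psi$. Second, Gaussian integration gives
$$\det(1-sPy)^{-n}[(1-sPy)^{-1}P]_{ij}=\mathbb E\big[\Gamma_{1,i}\overline{\Gamma_{1,j}}\,e^{s\,y\cdot W}\big].$$
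Third, for a real vector $e$ of norm at most one,
$$\det(1+szP)\ e^{\top}(1+szP)^{-1}z\,e=\epsilon^{-1}\big[\det(1+z(sP+\epsilon ee^\top))-\det(1+szP)\big].$$
Both determinants on the right are probability generating functions. The matrix $(1+szP)^{-1}z$ is symmetric, and $(1+szP)^{-1}=1-s(1+szP)^{-1}zP$. By polarization, $\det(1+szP)^n[(1+szP)^{-1}]_{ji}$ is thus the generating function of a signed measure $\sigma^s_{ij}$ of total variation $\lesssim1$.

Integrating in $s$ gives
$$\mathbb E\Psi(W,m)-\Psi(0,0)=n\sum_{i,j}\int_0^1\!\!\int\mathbb E\big[\Gamma_{1,i}\overline{\Gamma_{1,j}}\ \mathcal D_i\Psi(sW,m')\big]\,\sigma_{ij}^s(dm')\,ds .$$
The counts range over a finite set, so linearity and Fourier inversion extend this identity to every $\Psi$ that is a Schwartz function of $w$. Mollification, cutoff and dominated convergence extend it to the stated class, since the exceptional hyperplanes have probability zero. Cauchy–Schwarz gives the bound. ∎

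### 6.2 Proof of Theorem 3.1

By definition, $\mathbb EZ_1^2=v_N\bar H\|K\|^2$. Lemma 6.2 gives
$$\mathbb E\zeta_1^2+o(1)\le\mathbb EZ_1^2\le\mathbb EZ^2-\mathbb E\zeta_0^2+o(1).$$
It remains to note that $fG\bar G=\bar Hv_-$ and $\varphi-gF\bar F=\bar Hv_+$. ∎

### 6.3 Proofs of Theorems 3.2 and 3.3

By (5), the $k$-th cumulant of $Z$ is $\lesssim N(Nh)^{-k/2}$, which tends to zero for $k\ge3$. So $Z$ is asymptotically normal and bounded in $L^4$.

Pass to a subsequence along which $v_N\to v$ and $(\xi,\eta)$ converges in law. Apply Lemma 6.4 with $\Theta=e^{\mathrm it\xi}$ and $\Theta'=e^{\mathrm it'\eta}$. It shows that $(\xi,\eta,\zeta_1,\zeta_0)$ converges to four independent variables, the last two normal. By (4), the limit of $\bar G\xi+\bar F\eta+\zeta_1+\zeta_0$ is normal.

Cramér's theorem [4] states that independent summands of a normal variable are normal, possibly degenerate. Hence the limit of $\xi$ is normal, and so is that of $Z_1$.

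By (4), $\bar G\xi-\mathbb E[Z\mid T]\to0$ in $L^2$. Also, $\zeta_1$ is bounded in $L^4$ by the proof of Lemma 6.4. So $Z_1^2$ is uniformly integrable, and the limit of $Z_1$ is $\mathcal N(0,v\bar H\|K\|^2)$. Here $v\ge v_->0$.

Now write
$$\tilde\lambda_h-\lambda_h=\frac{\tilde f_h^\circ+\lambda_h\tilde H_h^\circ}{1-\tilde H_h}. \tag{7}$$
Lemma 6.1 gives
$$\mathbb E\sup_{1/2\le s\le2}|\tilde H_{sh}^\circ|\lesssim h^{-1}\int_{x-2h}^{x+2h}\mathbb E|H_N(y)-H(y)|\,dy\lesssim N^{-1/2}. \tag{8}$$
Theorem 3.2 follows.

For Theorem 3.3, the number of durations in $[x-sh,x+sh]$ has mean $(s+o(1))k_N$ and variance $\lesssim k_N$. Hence $\hat h/h\to1$ in probability. Put $Y(s)=\Sigma(\delta K_{sh}(X))$ for $s\in[1/2,2]$. Lemma 6.1 gives $\mathbb E|Y(s)-Y(s')|^2\lesssim|s-s'|^{3/2}$. By Kolmogorov's tightness criterion, $Y(\hat h/h)-Y(1)\to0$ in probability. Apply (7) and (8) at the bandwidth $\hat h$. ∎

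### 6.4 Proof of Theorem 3.4

Independent observations give $v=\lambda$. Fix $0<\theta<1/\bar G(x)$. We construct a model with $v=\lambda+\theta\mu\bar H$, which covers $(\lambda,v_+)$. The remaining values are obtained at the end.

**Step 1. Scales and kernels.** The points $x\pm e^{-\sqrt j}$, $j\ge j_0$, cut a punctured neighborhood $U$ of $x$ into intervals $I$. Let $x^-=\inf U$ and $x^+=\sup U$. Fix a small $\epsilon>0$ and take $j_0$ large, so that in particular $\theta\bar G(x^-)\le1-2\epsilon$.

Each interval carries one *layer* of the construction, and we usually omit the index $I$. Let $\ell=|I|$, let $\Phi$ be the uniform distribution function on $I$, and put
$$q=\ell^{3/D},\quad p=\theta\ell^3,\quad R=\lceil\ell^{-7/4}\rceil,\quad n=\Big\lfloor\frac{(1-p)\ell\inf_I\mu}{p}\Big\rfloor,\quad w^*=np+\frac{\ell\lambda(x)}2 .$$
Thus $np\sim\mu(x)\ell$ and $n\asymp\ell^{-2}\asymp R^{8/7}$. Define convolution kernels
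$$\Pi(r)=\prod_{l=1}^D\frac{\sin\pi qr_l}{\pi r_l},\qquad P(r)=\theta\,\Pi(r)\prod_{l=1}^D\Big(1-\frac{|r_l|}R\Big)_+ .$$
The kernel $\Pi$ is an orthogonal projection, and $P(0)=p$. If $\Pi_A$ denotes the compression to $A$, then $P=\theta R^{-D}\sum_Q\Pi_Q$, summed over all cubes of side $R$.

We have $\sum_r\Pi(r)^2=q^D$ and $\sum_{|r|>M}\Pi(r)^2\lesssim q^D/(qM)$. Since $qR\to\infty$, it follows that
$$\sum_rP(r)^2\le\theta p,\qquad \frac1N\sum_{i\ne j\in\Lambda}P(i-j)^2\sim\theta p\quad\text{as }\ell\to0,\ qL\to\infty. \tag{9}$$

**Step 2. The fields.** Let $T^0,C^0$ be independent i.i.d. fields with hazards $\lambda\mathbf 1_{U^c}$ and $\mu\mathbf 1_{U^c}$. Put
$$S=\{i:C^0_i>x^-\},\qquad O=\{i:T_i^0>x^-\}.$$
Call a cube $Q$ *good* if $\theta\|\Pi_{Q\cap S}\|\le1-\epsilon$. The left side is the norm of $\sum_{i\in Q}\mathbf 1\{i\in S\}u_iu_i^\top$, where the $u_i$ are the columns of $(\theta\Pi_Q)^{1/2}$. These are independent positive matrices of dimension $R^D$ and norm at most $p$. The mean of their sum has norm at most $1-2\epsilon$. For such a sum, the matrix Chernoff inequality [17, Theorem 1.1] gives
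$$\mathbb P(Q\text{ is not good})\le R^De^{-c/p}\lesssim e^{-cn}. \tag{10}$$
The random kernel $P^S=\theta R^{-D}\sum_{Q\text{ good}}\Pi_{Q\cap S}$ satisfies $0\le P^S\le1-\epsilon$ and $P_{ii}^S\le p$.

Given $(T^0,C^0)$, generate the layers independently as follows. Let $m_i$ be the counts from $n$ independent determinantal sets with kernel $P^S$. Independently, let $W_i=\sum_{l\le n}|\Gamma_{l,i}|^2$ as in Lemma 6.5, with Gaussian covariance $P$. Put $\tilde W_i=W_i\wedge w^*$. Since $W_i/p$ has the Gamma$(n)$ law,
$$\mathbb P(W_i>w^*)\le e^{-cn}. \tag{11}$$
Given all this, draw independent variables $T_i^I,C_i^I\in I\cup\{\infty\}$ whose survival functions on $I$ are
$$\frac{\bar F(t)}{\bar F(\inf I)}\,\frac{e^{\Phi(t)\tilde W_i}}{\mathbb Ee^{\Phi(t)\tilde W_0}}\qquad\text{and}\qquad\frac{\bar G(t)}{\bar G(\inf I)}\,\frac{(1-\Phi(t))^{m_i}}{(1-P_{ii}^S\Phi(t))^n}. \tag{12}$$
The first has a bounded hazard, which is at least $\lambda(t)+(\mathbb E\tilde W_0-w^*)/\ell\ge\lambda(x)/4$. The second describes the minimum of $m_i$ uniform variables on $I$ and a variable with hazard in $[0,\mu(t)]$. So both are valid survival functions.

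Set
$$T_i=T_i^0\wedge\inf_IT_i^I,\qquad C_i=C_i^0\wedge\inf_IC_i^I .$$
These fields are stationary and mutually independent. Given $S$, the second fraction in each expression of (12) has mean one. So the marginals are exactly $F$ and $G$.

**Step 3. Conditions A4 and A5.** Given $S$ and all the $m$ and $W$, the $X_i$ are independent. Their densities are $\lesssim1+m_i^I/|I|$ on $I$ and $\lesssim1$ off $U$. Distinct sites of a determinantal set are negatively correlated, so $\mathbb E\,m_i^Im_j^{I'}\lesssim|I||I'|$ for $i\neq j$. This gives A4.

Given $S$, the counts vanish on $B$ with probability $\det(1-P_B^S)^n\ge e^{-|B|np/\epsilon}$. So all variables of a layer are infinite on $B$ with probability at least $e^{-O(|B|\ell)}$. Since $\sum_I\ell<\infty$, A5 follows.

**Step 4. Cancellation within a layer.** For $i\in S$ put $Y_i=T_i^I\wedge C_i^I$. Let $\rho_{w,m}$ be its conditional law when $W_i=w$, $m_i=m$ and $P_{ii}^S=p$, and put $\rho=\rho_{0,0}$. For $i\notin S$, let $Y_i$ be an independent draw from $\rho$. Then
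$$X_i=T_i^0\wedge C_i^0\wedge\inf_IY_i^I,$$
and the $Y^I_i$ matter only for $i\in S\cap O$.

The survival function of $\rho_{w,m}$ is a fixed function times $e^{\Phi(t)(w\wedge w^*)}(1-\Phi(t))^m$. Hence
$$\partial_w\rho_{w,m}+\rho_{w,m+1}-\rho_{w,m}=0\qquad(w<w^*),$$
while $\partial_w\rho_{w,m}=0$ for $w>w^*$.

If every cube meeting $B$ is good, then $P^S=P$ on $B\cap S$. Lemma 6.5 then applies on $B\cap S$ to $\Psi=\int\psi\,d\bigotimes_i\rho_{w_i,m_i}$, for any measurable $|\psi|\le1$. With (10) and (11), it gives
$$\mathbb E\big\|\mathcal L(Y_B\mid S)-\rho^{\otimes B}\big\|_{TV}\lesssim|B|^2e^{-cn}. \tag{13}$$

**Step 5. Conditioning on arbitrarily large sets.** Let $\mathcal H(A)$ be the expected relative entropy of $\mathcal L(Y_A\mid S)$ with respect to $\rho^{\otimes A}$. Put $\mathcal H(i\mid A)=\mathcal H(A\cup\{i\})-\mathcal H(A)$ for $i\notin A$. This increment is translation invariant and nonnegative. By convexity it increases with $A$.

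Given $(S,m,W)$, the $Y_i$ are independent, with densities $O(n/\ell)\le e^n$ relative to $\rho$. Thus $\mathcal H(i\mid A)\le n$. Also $t\log t\le(1+b)(t-1)_+$ for $0\le t\le e^b$ and $b\ge0$. By (13), a cube of side $M$ therefore has $\mathcal H\lesssim nM^{3D}e^{-cn}$.

Tile a large cube $V$ by cubes of side $M$ separated by corridors of width $R$. The tiles are independent given $S$. With $M=\lceil e^{c'n}\rceil$ and $c'$ small,
$$\limsup_{|V|\to\infty}\frac{\mathcal H(V)}{|V|}\lesssim nM^{2D}e^{-cn}+\frac{nR}M\lesssim e^{-c''n}.$$
Let $O_t$ be an independent Bernoulli set of density $t$. The chain rule, applied in uniformly random order, gives
$$\mathcal H(V)=\sum_{i\in V}\int_0^1\mathbb E\,\mathcal H\big(i\mid(V\setminus\{i\})\cap O_t\big)\,dt .$$
The set $O$ is independent of $(S,Y)$ and has density $\bar F(x^-)<1$. Fix a finite $A\not\ni0$, and keep only $t\ge\bar F(x^-)$ and the sites with $i+A\subset V$. Monotonicity yields $\mathbb E\mathcal H(0\mid A\cap O)\lesssim e^{-cn}$, uniformly in $A$.

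The chain rule and Pinsker's inequality now give, for all disjoint finite $A,B$,
$$\mathbb E\big\|\mathcal L(Y_{B\cap O}\mid Y_{A\cap O},T^0,C^0)-\rho^{\otimes(B\cap O)}\big\|_{TV}\lesssim|B|e^{-cn}. \tag{14}$$

**Step 6. Mixing.** Let $A,B$ be at distance at least $r$. Call a layer *long* if $3R>r$. For every long layer, replace $Y_B$ by fresh draws from $\rho$, and call the resulting durations $X_B'$. By (14) and the conditional independence of the layers, this changes the law of $(X_A,X_B)$ by
$$\lesssim|B|\sum_{\rm long}e^{-cn}\lesssim|B|e^{-cr^{8/7}}.$$

Given $(T^0,C^0)$, the vectors $X_A$ and $X_B'$ are independent. The conditional law of $X_B'$ depends only on the values of $(T^0,C^0)$ on $B^+=\{i:\operatorname{dist}(i,B)<r/3\}$. That of $X_A$ depends on these values only through the goodness of the long-layer cubes meeting $B^+$.

Resample $(T^0,C^0)$ on $B^+$. By (10), all those cubes are good both before and after resampling, except with probability $\lesssim|B|\sum_{\rm long}R^De^{-cn}$. So the law of $(X_A,X'_B)$ is within this distance of a product measure. This proves the bound on $\beta$, and hence A1.

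For $\tau$, tile the lattice by cubes of side $M$ separated by corridors of width $r$. Translate the tiling so that at most $Dr|B|/M$ sites of $B$ lie in corridors. Berbee's lemma [2] replaces a random vector by a copy independent of a given $\sigma$-field, with mismatch probability equal to their $\beta$-coefficient. Apply it successively to the parts of $B$ in the tiles, against $X_A$ and the earlier parts, and put zeros in the corridors.

This produces $X_B^*$ independent of $X_A$. By the triangle inequality and Cauchy–Schwarz,
$$\tau(r)\le\sup_{A,B}\frac2{|B|}\mathbb E\|X_B-X_B^*\|_1\lesssim\frac rM+\big(M^De^{-cr^{8/7}}\big)^{1/2}.$$
Take $M=\lceil e^{c'r^{8/7}}\rceil$ with $c'$ small.

For integrable $T$ or $C$, delete the long layers on $B$ instead of replacing them. This changes each coordinate by $o(1)$ in $L^1$. The same resampling and tiling arguments, with uniform integrability in place of Cauchy–Schwarz, show that their $\tau$-coefficients tend to zero.

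**Step 7. The variance.** For $r\ne0$, (12) gives
$$\operatorname{Cov}(K_h(T_0),K_h(T_r))=\iint\bar F(y)\bar F(y')\Big[\prod_I\big(1+\gamma_{I,r}(y,y')\big)-1\Big]\,dK_h(y)\,dK_h(y').$$
Here $\gamma_{I,r}$ is the covariance of $e^{\Phi(y)\tilde W_0}$ and $e^{\Phi(y')\tilde W_r}$, each divided by its mean. It vanishes for $|r|\ge R$. Without truncation,
$$\mathbb Ee^{sW_0+s'W_r}=\big((1-ps)(1-ps')-P(r)^2ss'\big)^{-n}.$$
Together with (11), this gives
$$\gamma_{I,r}(y,y')=nP(r)^2\Phi(y)\Phi(y')\,(1+O(\ell))+O(e^{-cn}).$$
In particular, $\sum_r\|\gamma_{I,r}\|_\infty\lesssim\ell$ and $\max_r\|\gamma_{I,r}\|_\infty\lesssim\ell^2$.

Let $\mathcal I_h$ consist of the intervals meeting $[x-h,x+h]$. Each has length $o(h)$, and their total length is $O(h)$. The other intervals contribute a factor $1+e_r$ that is constant on the window, with $\sum_r|e_r|\lesssim1$. The bracket therefore equals $e_r+\sum_{\mathcal I_h}\gamma_{I,r}$, up to errors whose sum over $r$ is $O(h^2)$. The terms $e_r$ contribute $O((\mathbb EK_h(T_0))^2)=O(h^2)$ in total. Hence
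$$\mathbb E\xi^2=f\|K\|^2+\frac1h\sum_{I\in\mathcal I_h}\frac nN\sum_{i\ne j\in\Lambda}P(i-j)^2\Big(\int\bar F\Phi\,dK_h\Big)^2+o(1).$$

Uniformly on $\mathcal I_h$, the integral equals $-\bar F(x)K_h(\inf I)+o(1)$. The intervals with $\ell<h^{4/3}$ have total length $O(h^{4/3}\log(1/h))=o(h)$. For the others, $qL\ge(L^Dh^4)^{1/D}\to\infty$. By (9), the middle term is thus a Riemann sum converging to $\theta\mu\bar F^2\|K\|^2$. Lemma 6.2 gives
$$v_N\bar H\ \to\ \bar G^2(f+\theta\mu\bar F^2)+fG\bar G=\bar H(\lambda+\theta\mu\bar H).$$

Finally, exchange the roles of $T$ and $C$, with $0<\theta<1/\bar F(x)$. Then $\mathbb E(Z-Z_1)^2\to\bar H(\mu+\theta\lambda\bar H)\|K\|^2$. By Lemma 6.2, $v_N\to\lambda(1-\theta\bar H)$, which covers $(v_-,\lambda)$. ∎

## References

1. A. Ashikhmin, G. Kramer, S. ten Brink. Extrinsic information transfer functions: model and erasure channel properties. *IEEE Trans. Inform. Theory* 50, 2004.
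2. H. Berbee. *Random Walks with Stationary Increments and Renewal Theory*. Mathematisch Centrum, 1979.
3. Z. Cai. Kernel density and hazard rate estimation for censored dependent data. *J. Multivariate Anal.* 67, 1998.
4. H. Cramér. Über eine Eigenschaft der normalen Verteilungsfunktion. *Math. Z.* 41, 1936.
5. J. Dedecker, C. Prieur. Coupling for τ-dependent sequences and applications. *J. Theoret. Probab.* 17, 2004.
6. S. Dhiabi, O. Sadki. Asymptotic normality of the conditional hazard rate function estimator for right censored data under association. *Pak. J. Stat. Oper. Res.* 19, 2023.
7. R. D. Gill, S. Johansen. A survey of product-integration with a view toward application in survival analysis. *Ann. Statist.* 18, 1990.
8. J. D. Hart. Some automated methods of smoothing time-dependent data. *J. Nonparametr. Stat.* 6, 1996.
9. J. B. Hough, M. Krishnapur, Y. Peres, B. Virág. Determinantal processes and independence. *Probab. Surv.* 3, 2006.
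10. J. Li, L. T. Tran. Hazard rate estimation on random fields. *J. Multivariate Anal.* 98, 2007.
11. E. Liebscher. Kernel density and hazard rate estimation for censored data under α-mixing condition. *Ann. Inst. Statist. Math.* 54, 2002.
12. I. Loudy, K. Pambo Bello, S. Bouka, G. M. Nkiet. Nonparametric estimation of a common marginal hazard function under censoring and spatio-temporal dependence. arXiv:2611.28953, 2026.
13. J. Lukkarinen, M. Marcozzi, A. Nota. Summability of joint cumulants of nonindependent lattice fields. arXiv:1601.08163.
14. G. Parisi, N. Sourlas. Random magnetic fields, supersymmetry, and negative dimensions. *Phys. Rev. Lett.* 43, 1979.
15. H. Ramlau-Hansen. Smoothing counting process intensities by means of kernel functions. *Ann. Statist.* 11, 1983.
16. M. A. Tanner, W. H. Wong. The estimation of the hazard function from randomly censored data by the kernel method. *Ann. Statist.* 11, 1983.
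17. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
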